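# Minimax Resource Allocation with Brownian Costs: The Budget Almost Never Binds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of $\max_i f_i(x_i)$ subject to $\sum x_i=L$ and $0\le x_i\le\beta_i$. Each of the $n\ge2$ costs is a smooth function vanishing at zero plus an independent Brownian noise of any positive amplitude. For each fixed budget $L$, almost surely every local minimum remains one when the budget constraint is deleted, and the optimal value is constant near $L$. The exceptional budgets almost surely form a set whose Hausdorff dimension $d_n$ depends only on $n$. We prove that $d_2=5/6$, that $1/2<d_n\le19/20$ for all $n\ge2$, and that $d_n\to1/2$ exponentially fast. The mechanism that makes the budget bind for piecewise monotone costs accounts only for a subset of dimension $1/2$.

Categories and Subject Descriptors: G.1.6 [**Mathematics of Computing**]: Optimization, *constrained optimization*; G.3 [**Mathematics of Computing**]: Probability and Statistics

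General Terms: Theory

Additional Key Words and Phrases: Resource allocation, minimax optimization, local minima, Brownian motion, persistence exponent, Hausdorff dimension

## 1. INTRODUCTION

In minimax resource allocation, a budget $L$ is divided among $n$ activities so that the largest of their costs is as small as possible:

$$\text{Minimize } F(x)\equiv\max_i f_i(x_i)\quad\text{subject to}\quad \sum_i x_i=L,\quad 0\le x_i\le\beta_i. \tag{1}$$

For strictly increasing continuous costs, an interior optimum makes all costs equal, and the optimal value responds to every change in the budget [3], [9].

Haddad [6] removed the monotonicity assumption. He requires the costs to be continuous and *locally monomodal*, that is, strictly monotone or constant on each side of every point. An interior point is then a local minimum exactly when one of the following holds:

- (C₁) Some cost attaining the maximum is at a local minimum of its own.
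- (C₂) All costs are equal, and none can be lowered by slightly increasing its allocation.
- (C₃) All costs are equal, and none can be lowered by slightly decreasing its allocation.

He later treated the separable objective for nonconvex costs [7].

Under (C₁) the budget constraint plays no role. In the remaining cases it *binds*, and it does so for a one-sided reason. Haddad regards local monomodality as harmless and intends his criteria for empirical and simulated costs. Yet a cost accumulated from many independent gains and losses is naturally modelled as a trend plus a Brownian motion, and such a function is locally monomodal nowhere. This raises two questions:

1. For which budgets does the constraint still bind?
2. When it binds, is the reason still (C₂) or (C₃)?

We answer both for independent Brownian perturbations of smooth trends vanishing at zero. There are three main findings:

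1. At a fixed budget, almost surely only (C₁) occurs. The optimal value, as a function of $L$, is continuous and locally constant off a closed null set.
2. The binding budgets have Hausdorff dimension $d_n$, whatever the trends and noise amplitudes. We express $d_n$ through a persistence exponent, show that $d_2=5/6$, and bound it for $n\ge3$.
3. One-sided minima occur on a set of budgets of dimension exactly $1/2$, which is less than $d_n$. In the sense of dimension, most binding budgets therefore come from minima that have no counterpart in Haddad's list.

The closest earlier work we know concerns Brownian cone points. For $n=2$, an interior binding minimum is a cone point of angle $3\pi/2$ of the curve $u\mapsto(f_1(u),f_2(L-u))$, lying on the diagonal. Evans [5] found the dimension of the cone points of a single planar path, and Cator [4] used cone points to rule out common local maxima of correlated Brownian motions. Here the curve changes with $L$. Moreover, for $n\ge3$ optimality couples the motions at unrelated times and is no longer a cone condition.

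We follow the general scheme, used by Lawler [10] for cut times, of obtaining a dimension from an exponent through first and second moments. We also bound a principal eigenvalue of a union of orthants. Humbert and Raschel [8] study a different such union, the complement of one orthant, by other methods.

## 2. DEFINITIONS AND PRELIMINARY ANALYSIS

### 2.1 Problem Formulation

Let $n\ge2$, $\beta_i>0$, $D=\prod_i[0,\beta_i]$, and $\Sigma x=\sum_i x_i$. A *budget* is a number $L\in(0,\Sigma\beta)$. Put

$$C(L)=\{x\in D:\Sigma x=L\},\qquad V(L)=\min_{C(L)}F .$$

Every point of $C(L)$ is within $\ell^1$-distance $|L-L'|$ of $C(L')$, so $V$ is continuous. Our standing assumption is

$$f_i=g_i+\sigma_iB_i. \tag{2}$$

Here the $B_i$ are independent standard Brownian motions, $\sigma_i>0$, and each $g_i$ is deterministic and absolutely continuous, with $g_i(0)=0$ and $g_i'\in L^2$.

By the Cameron–Martin theorem, the law of $(f_i)$ is equivalent to its law for $g_i=0$. Our statements about (1) are almost sure statements, so **we take $g_i=0$ in the proofs**.

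We use standard facts about Brownian motion and Hausdorff dimension from [11]. In particular, almost surely each $f_i$ has countably many local minimum points, a prescribed point is not among them, and no two of the $f_i$ share a local minimum value.

The notation $u\lesssim v$ means that $u$ is at most a constant times $v$. The constant does not depend on the scale $\varepsilon$ or on the points under consideration. In an exponent, $O(\delta)$ is bounded by $\delta$ times a constant depending only on $n$.

### 2.2 Free and Binding Minima

A *local minimum point* is a local minimum point $x$ of $F$ on some $C(L)$. An index $i$ is a *peak* if $f_i(x_i)=F(x)$.

DEFINITION: A local minimum point is *free* if it is also a local minimum point of $F$ on $D$, and *binding* otherwise. A binding point is *one-sided* if, for one choice of sign, every peak $i$ satisfies $f_i(x_i\pm h)\ge F(x)$ for all small $h>0$ with $x_i\pm h\in[0,\beta_i]$.

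We study three sets of budgets:

- $E$, the budgets having a binding local minimum point;
- $E^*$, the budgets having a binding global minimum point;
- $N$, the budgets having no neighborhood on which $V$ is constant.

The set $N$ is relatively closed. Arbitrarily near a binding point there are points of $D$ with smaller $F$, so $E^*\subseteq E\cap N$.

For $x\in D$ let

$$I(x)=\{i:0<x_i<\beta_i\},\qquad S_i=\{h:\ x_i+h\in[0,\beta_i],\ f_i(x_i+h)<F(x)\}.$$

A set $I\subseteq I(x)$ is *locked* at $x$ if there is an $R>0$ such that no nonempty $J\subseteq I$ admits numbers $h_j\in S_j\cap[-R,R]$, $j\in J$, with sum zero. Taking $J$ to be a singleton shows that every index of a locked set is a peak.

**LEMMA 1**

*Let the costs be continuous, and let $x$ be a local minimum point.*

(i) *$x$ is free if and only if $f_m$ has a local minimum at $x_m$ for some peak $m$.*

(ii) *If $x$ is binding, then $I(x)$ is locked.*

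(iii) *If $x$ is binding and some $m\notin I(x)$ is not a peak, then $x$ is one-sided and $I(x)\ne\emptyset$.*

PROOF

The condition in (i) fails exactly when $0$ is in the closure of every $S_i$. This holds exactly when $F$ takes values below $F(x)$ arbitrarily near $x$ in $D$, which proves (i).

Let $x$ be binding. Suppose there are arbitrarily small $h_j\in S_j$, indexed by a nonempty set $J$, with sum zero and with one of them interior to its $S_j$. For $i\notin J$ choose $h_i\in S_i$ so small that their sum can be subtracted from that $h_j$ without leaving $S_j$. This gives points of $C(L)$ arbitrarily near $x$ with smaller $F$, a contradiction. Part (ii) follows.

For (iii), say $x_m=0$; the other case is symmetric. Then $S_m$ contains an interval $[0,\eta)$. The same argument with $J=\{j,m\}$ shows that no $S_j$ contains negative numbers arbitrarily close to $0$. Hence $x$ is one-sided, and no $x_j$ equals $\beta_j$. Since $L>0$, some coordinate is interior. ∎

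### 2.3 The Persistence Exponent

Let $A_k(\eta,R)$ be the set of $k$-tuples $(w_1,\dots,w_k)$ of continuous functions with the following property: whenever $|J|\ge2$, $h\in[-R,R]^J$ and $\Sigma h=0$,

$$\max_{j\in J}w_j(h_j)\ge-\eta .$$

Let $W=(W_1,\dots,W_k)$ consist of independent two-sided standard Brownian motions vanishing at $0$. Define

$$\pi_k(\varepsilon)=\mathbb P\{W\in A_k(\sqrt\varepsilon,1)\},\qquad \theta_k=\liminf_{\varepsilon\to0}\frac{\log\pi_k(\varepsilon)}{\log\varepsilon},\qquad d_k=\frac{k+1}2-\theta_k. \tag{3}$$

Thus $\theta_1=0$ and $d_1=1$. For $k\ge2$, Theorem 1 shows that $1/2<d_k<1$; its proof does not use Lemma 2 below. By scaling, $\mathbb P\{W\in A_k(\eta,R)\}=\pi_k(\eta^2/R)$. For every $\delta>0$,

$$\pi_k(u)\lesssim u^{\theta_k}\min(u,1)^{-\delta}\qquad(u>0). \tag{4}$$

We write $W_i^x(h)=B_i(x_i+h)-B_i(x_i)$. If $I$ is locked at $x$, then $(W_i^x)_{i\in I}\in A_{|I|}(0,R)$ for some $R>0$.

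### 2.4 Thin Sets of Budgets

Call a random subset of $\mathbb R$ *$d$-thin* if almost surely its Hausdorff dimension is at most $d$ and, when $d<1$, each prescribed number almost surely lies outside it. Translations and countable unions preserve this property.

Let $|I|=k\ge1$. Among the points $x\in\prod_{i\in I}(0,\beta_i)$ at which all the $f_i(x_i)$ are equal, define:

- $\Gamma_I$, those with $W^x\in A_k(0,R)$ for some $R>0$;
- $\Gamma_I(t)$, those in $\Gamma_I$ whose common value is $t$;
- $\Gamma'_I$, those for which, for some $R>0$, all $W_i^x$ are nonnegative on $[0,R]$ or all are nonnegative on $[-R,0]$.

**LEMMA 2**

*The set $\Sigma\Gamma_I$ is $d_k$-thin. For fixed $t$, the set $\Sigma\Gamma_I(t)$ is $(d_k-\frac12)$-thin. The set $\Sigma\Gamma'_I$ is $\frac12$-thin.*

PROOF

It suffices to fix $R$ and consider points with all $x_i\ge2R$. Cover them by dyadic cubes of side $\varepsilon$, and put $\eta=\varepsilon^{1/2-\delta}$. Almost surely, for all small $\varepsilon$, each $B_i$ oscillates by at most $\eta$ on every interval of length $\varepsilon$ in the relevant bounded range.

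If a cube with corner $z$ meets $\Gamma_I$, then $W^z\in A_k(2\eta,R)$ and the values $f_i(z_i)$ lie within $2\eta\max\sigma_i$ of one another. Mark each cube whose corner has these two properties.

Given $W^z$ on $[-R,R]$, the $f_i(z_i)$ are independent Gaussian variables with variances bounded below. This is because the $B_i(z_i-R)$ are independent of the conditioning. So a cube is marked with probability

$$\lesssim\eta^{k-1}\pi_k(4\eta^2/R)\lesssim\varepsilon^{k-d_k-O(\delta)}.$$

For $\Gamma_I(t)$, prescribing the level gives one more factor $\eta$. For $\Gamma_I'$, the factor $\pi_k$ is replaced by the probability, $\lesssim\eta^k$, that $k$ Brownian motions stay above $-2\eta$ for time $R$.

In each case the marking probability is $\lesssim\varepsilon^{k-d-O(\delta)}$, where $d$ is the claimed exponent. There are $\lesssim\varepsilon^{-k}$ cubes, of which $\lesssim\varepsilon^{1-k}$ meet a given hyperplane $\Sigma x=L$. By Markov's inequality and the Borel–Cantelli lemma, eventually at most $\varepsilon^{-d-O(\delta)}$ cubes are marked. If $d<1$ and $\delta$ is small, eventually no marked cube meets the hyperplane. Since $\Sigma$ is Lipschitz, the lemma follows. ∎

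### 2.5 A Gaussian Inequality

Let $\gamma$ denote standard Gaussian measure. Call $(a,b)$ *admissible* if $a=b=0$, or if $0<b<2/3$ and $a\ge2b/(2-3b)$.

**LEMMA 3**

*Let $\phi\in C_c^\infty(\mathbb R)$. For every admissible pair,*

$$\int\phi'^2\,d\gamma\ \ge\ b\int_0^\infty\phi^2\,d\gamma-a\int_{-\infty}^0\phi^2\,d\gamma. \tag{5}$$

*If $\phi$ vanishes on $(-\infty,0]$, then $\int\phi'^2d\gamma\ge\int\phi^2d\gamma$.*

PROOF

We use the classical ground state substitution. For $\nu<1$ and $x\ge0$ put

$$\psi(x)=\int_0^\infty t^{-\nu}(x+t)e^{-tx-t^2/2}\,dt>0 .$$

Integration by parts gives $\psi'(x)=\nu\int_0^\infty t^{-\nu}e^{-tx-t^2/2}dt$. Hence $\psi''-x\psi'=-\nu\psi$, and

$$\frac{\psi'(0)}{\psi(0)}=\frac{\nu\,G(\nu)}{\sqrt2},\qquad G(\nu)=\frac{\Gamma((1-\nu)/2)}{\Gamma(1-\nu/2)} .$$

Expanding $\int_0^\infty(\phi'-\phi\psi'/\psi)^2e^{-x^2/2}dx\ge0$ and integrating by parts yields

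$$\int_0^\infty(\phi'^2-\nu\phi^2)e^{-x^2/2}dx\ge-\frac{\nu\,G(\nu)}{\sqrt2}\,\phi(0)^2. \tag{6}$$

When $\phi(0)=0$, letting $\nu\uparrow1$ gives the second assertion.

For (5) we may assume $b>0$ and $a=2b/(2-3b)$. Apply (6) to $\phi(x)$ with $\nu=b$ and to $\phi(-x)$ with $\nu=-a$. It remains to show that $G(b)/G(-a)\le a/b$.

Put $\ell_j=\log\frac{j+a}{j-b}$. This sequence is convex and decreases to zero. Euler's product formula therefore gives

$$\log\frac{G(b)}{G(-a)}=\ell_1-\ell_2+\ell_3-\cdots\le\ell_1-\tfrac12\ell_2 .$$

After substituting for $a$, the inequality $\ell_1-\frac12\ell_2\le\log(a/b)$ becomes $(2-3b)(2-b)^3\le16(1-b)^3$. The right side exceeds the left by $b^3(4-3b)>0$. ∎

## 3. MAIN RESULTS

Theorem 1 estimates the exponent. Theorem 2 describes the problem at a fixed budget, and Theorem 3 measures the exceptional budgets.

### 3.1 The Value of the Exponent

**THEOREM 1**

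(i) $d_2=5/6$.

(ii) *There is an absolute constant $c_0>0$ such that $d_n\ge\frac12+(c_0/n)^n$ for all $n\ge2$.*

(iii) *$d_n\le19/20$ for all $n\ge3$.*

(iv) *If $n\ge13$ and $m=\lfloor n/5\rfloor$, then $d_n\le\frac12+(m+1)2^{-m-1}$.*

PROOF

For $t\ge0$, call $W_i(t)$ the *right motions* and $W_i(-t)$ the *left motions*. These are $2n$ independent Brownian motions.

*Part (i).* Planar Brownian motion started at a fixed interior point of a wedge of opening $\alpha$ stays in the wedge until time $t$ with probability asymptotic to a constant times $t^{-\pi/(2\alpha)}$ [1].

The event defining $\pi_2(\varepsilon)$ says that the independent planar motions $(W_1(t),W_2(-t))$ and $(W_1(-t),W_2(t))$ both avoid $(-\infty,-\sqrt\varepsilon)^2$ until time $1$. Taking $\alpha=3\pi/2$ and scaling, each does so with probability of order $\varepsilon^{1/3}$. Hence $\theta_2=2/3$ and $d_2=5/6$.

*Part (ii).* Suppose $\Sigma h=0$ and $t=\max|h_j|>0$. Then some $h_j$ lies in $[t/n,t]$ and another lies in $[-t,-t/n]$. So $W\in A_n(\sqrt\varepsilon,1)$ whenever the following holds:

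(∗) For every $t\le1$, either all right motions or all left motions are at least $-\sqrt\varepsilon$ throughout $[t/n,t]$.

We gain probability by letting the two sides take turns.

Put $K_t=[\sqrt t,2\sqrt t]$, and let $t'\ge2t$. The Gaussian density and the reflection principle give an absolute constant $c>0$ with two properties.

(a) From any position of modulus at most $2\sqrt t$ at time $t$, a Brownian motion is in $K_{t'}$ at time $t'$ with probability at least $c$. The same holds for $-K_{t'}$.

(b) From any position in $K_t$, it stays positive on $[t,t']$ and ends in $K_{t'}$ with probability at least $c\sqrt{t/t'}$.

Let $t_j=n^jt_0$ for $0\le j\le m$, and suppose all $2n$ motions are in $K_{t_0}$ at time $t_0$. For $3\le l\le m-2$, consider the event that:

- the right motions are positive on $[t_0,t_{l+1}]$;
- the left motions are positive on $[t_0,t_1]$, negative at $t_{l-1}$, and positive on $[t_l,t_m]$;
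- all motions are in $K_{t_m}$ at time $t_m$.

These $m-4$ events are disjoint. For each index $i$, three applications of (a) and three of (b) give a factor $c^6n^{-(m+2)/2}$. Choose $m=4+\lceil e(n/c^6)^n\rceil$. The union of the events then has conditional probability at least $e\,n^{-nm/2}$.

Now let $\varepsilon=n^{-mj}$. With probability bounded below, all motions stay above $-\sqrt\varepsilon$ on $[0,\varepsilon]$ and end in $K_\varepsilon$. Follow this with $j$ consecutive blocks of the kind just described, ending at time $1$. Successive right and left periods of positivity overlap in intervals whose endpoints have ratio $n$, so (∗) holds. Therefore

$$\pi_n(\varepsilon)\gtrsim e^j\varepsilon^{n/2}=\varepsilon^{\,n/2-1/(m\log n)} .$$

This gives $d_n\ge\frac12+1/(m\log n)$, which implies (ii).

*Parts (iii) and (iv).* Consider the open cone

$$U=\{(u,v)\in\mathbb R^n\times\mathbb R^n:\ \max(u_i,v_j)>0\text{ for all }i\ne j\}.$$

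Suppose that

$$\int|\nabla\phi|^2d\gamma\ge p\int\phi^2d\gamma\qquad\text{for all }\phi\in C_c^\infty(U). \tag{7}$$

We claim that $\theta_n\ge p/2$.

Let $Z$ be a standard Brownian motion in $\mathbb R^{2n}$. Then $e^{-s}Z(e^{2s})$ is the stationary Ornstein–Uhlenbeck process with generator $\Delta-z\cdot\nabla$. By (7), its semigroup killed on leaving $U$ has $L^2(\gamma)$-norm at most $e^{-ps}$. Hence $Z$ stays in $U$ during $[\varepsilon,1+\varepsilon]$ with probability at most $\varepsilon^{p/2}$.

With probability bounded below, all coordinates of $Z(\varepsilon)$ exceed $\sqrt\varepsilon$. View the later increments as right and left motions. If they belong to $A_n(\sqrt\varepsilon,1)$, the conditions with $|J|=2$ keep $Z$ in $U$. Thus $\pi_n(\varepsilon)\lesssim\varepsilon^{p/2}$, which proves the claim.

To establish (7), list the open orthants contained in $U$. In an orthant of *type $k$*, where $0\le k\le n$, exactly $k$ coordinates are negative, all among the $u_i$ or all among the $v_i$. In a *mixed* orthant the negative coordinates are $u_i$ and $v_i$ for a single $i$. There are no others.

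Almost every line parallel to an axis passes through two orthants. If only its positive half lies in $U$, use the second assertion of Lemma 3. If both halves lie in $U$, use (5) with an admissible pair. We use $(a_k,b_k)$ between types $k$ and $k+1$, and $(a',b')$ between type $1$ and a mixed orthant.

Integrating over lines and summing over the $2n$ directions gives $\int|\nabla\phi|^2d\gamma\ge\int w\phi^2d\gamma$, where $w$ is as follows.

| Orthant | Weight $w$ |
|---|---|
| type $0$ | $2nb_0$ |
| type $1$ | $n-1-a_0+(n-1)b_1+b'$ |
| type $k\ge2$ | $n-ka_{k-1}+(n-k)b_k$ |
| mixed | $2n-2-2a'$ |

Pairs not specified below are $(0,0)$.

For (iii), let $p=n-0.9$ and take

$$(a_0,b_0)=\Big(\frac{2n-1.8}{n+2.7},\frac p{2n}\Big),\qquad(a_1,b_1)=\Big(\frac25,\frac14\Big),\qquad(a',b')=\Big(\frac67,\frac38\Big).$$

Type $0$ has weight $p$. Types $k\ge2$ have weight at least $n-0.8$. The mixed weight $2n-26/7$ is at least $p$ for $n\ge3$. For type $1$,

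$$w-p=\frac{n+0.1}4-\frac{2n-1.8}{n+2.7}=\frac{(n-2.6)^2+0.71}{4(n+2.7)}>0 .$$

So (7) holds, and $d_n\le(n+1-p)/2=19/20$.

For (iv), take $(a_0,b_0)=(2,\frac12)$ and $(a_k,b_k)=(2^{-k},2^{-k-1})$ for $1\le k\le m$. Type $1$ has weight $n+(n-13)/4$. For $2\le k\le m$, type $k$ has weight $n+(n-5k)2^{-k-1}$. Type $m+1$ has weight $n-(m+1)2^{-m}$, and every other weight is at least $n$. So (7) holds with $p=n-(m+1)2^{-m}$. ∎

### 3.2 A Fixed Budget

**THEOREM 2**

*Assume (2) and fix a budget $L$. Almost surely:*

(i) *every local minimum point of $F$ on $C(L)$ is free;*

(ii) *$V$ is constant in a neighborhood of $L$;*

(iii) *every local minimum point $x\in C(L)$ has a peak $m$ such that $x$ is a limit of local minimum points $y\in C(L)$ with $y_m=x_m$ and $f_i(y_i)<f_m(y_m)$ for all $i\ne m$.*

PROOF

*Binding points.* Let $E_1$ be the set of budgets having a binding point that is one-sided or lies on the boundary of $D$. By Lemma 1(ii),

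$$E\subseteq\Sigma\Gamma_{\{1,\dots,n\}}\cup E_1. \tag{8}$$

We show that $E_1$ is $\frac12$-thin. Let $x$ be such a point. The set $I=I(x)$ is locked, and $\Sigma x$ differs from $\Sigma x_I$ by one of finitely many constants.

If $x$ is one-sided and $I\ne\emptyset$, then $x_I\in\Gamma'_I$, and Lemma 2 applies.

Otherwise $x$ is on the boundary, and Lemma 1(iii) shows that every index is a peak. If $I=\emptyset$, some coordinate is at $0$ and another is at its upper bound. Then some $f_j(\beta_j)=0$, which is a null event. If $I\ne\emptyset$, then $x_I\in\Gamma_I(t)$, where $t$ is $0$ or $f_m(\beta_m)$ for some $m\notin I$. Condition on $f_m$ and apply Lemma 2, using $d_{|I|}\le1$.

Thus $E_1$ is $\frac12$-thin. By (8) and Theorem 1, $E$ is $d_n$-thin with $d_n<1$. This proves (i).

*Free points.* Let $T$ be the set of sums $\Sigma x$ over the points $x\in D$ having a peak $m$ such that $f_m$ has a local minimum at $x_m$ and $I(x)\setminus\{m\}$ is locked.

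Condition on $f_m$. There are countably many choices of $x_m$. There are finitely many choices of $I=I(x)\setminus\{m\}$ and of the endpoint values of the other coordinates. If $I\ne\emptyset$, each choice contributes a subset of a translate of $\Sigma\Gamma_I(f_m(x_m))$. If $I=\emptyset$, it contributes a single number, and these numbers almost surely avoid any prescribed one. Hence $T$ is $\frac12$-thin.

We claim that

$$N\subseteq E^*\cup T. \tag{9}$$

Let $L\notin E^*\cup T$. Suppose $V(L_j)<V(L)$ for a sequence $L_j\to L$. A limit point of the corresponding minimizers would be a binding global minimum point for $L$, which is excluded. So $V\ge V(L)$ near $L$.

Now take a global minimum point $x$, and let $m$ be a peak given by Lemma 1(i). Since $I(x)\setminus\{m\}$ is not locked, there are small $h_j$ with sum zero, each interior to $S_j$, indexed by a nonempty subset $J$ of it. Move these coordinates by $h_j$ and keep the others fixed. One moved coordinate can then be varied in either direction while keeping $F\le V(L)$. So $V\le V(L)$ near $L$. This proves (9), and hence (ii).

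For (iii), almost surely $L\notin E\cup T$. Let $x$ be a local minimum point, and choose $m$, $J$ and arbitrarily small $h_j$ as above. No other cost has $F(x)$ as a local minimum value, so $0$ is in the closure of $S_i$ for every $i\ne m$. Complete $h$ as in the proof of Lemma 1, keeping $h_m=0$. Then $y=x+h$ has $m$ as its only peak. It is a local minimum point because $f_m$ has a local minimum at $y_m$. ∎

### 3.3 The Exceptional Budgets

**THEOREM 3**

*Assume (2). Almost surely:*

(i) $\dim E=\dim E^*=\dim N=d_n$;

(ii) *the budgets having a one-sided binding point form a set of dimension $1/2$.*

PROOF

*Part (ii).* The upper bound holds because $E_1$ is $\frac12$-thin. For the lower bound, let $\tau_i(t)$ be the first time $f_i$ reaches $-t$, and put $L(t)=\sum_i\tau_i(t)$. Take $t>0$ small enough that $L(t)<\min\beta_i$.

Every $y\in C(L(t))$ has $y_i\le\tau_i(t)$ for some $i$, so $F(y)\ge-t$. Thus $\tau(t)$ is a global minimum point. It is binding and one-sided unless $-t$ is one of the countably many local minimum values of the costs.

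Up to its values at jump times, $L(t)$ is a stable subordinator of index $1/2$. The range of such a process over any nondegenerate time interval almost surely has dimension $1/2$ [2, Chapter III]. This proves (ii).

*Part (i).* The upper bounds follow from (8) and (9). Since $E^*\subseteq E$ and $\dim T\le1/2<d_n$, inclusion (9) also shows that it suffices to prove $\dim N\ge d_n$.

Budgets below $\min\beta_i$ are unaffected by the upper bounds on the coordinates. We therefore remove those bounds and show that almost surely $\dim(N\cap(0,\ell))\ge d_n$ for every $\ell>0$. Fix $0<s<d_n$ and a small $\delta\in(0,1/4)$, and write $\pi=\pi_n$ and $\theta=\theta_n$.

*Step 1: Choice of scales.* The function $\pi(\varepsilon)\varepsilon^{-\theta-\delta}$ is unbounded as $\varepsilon\to0$ and bounded on each $[1/j,\infty)$. For each $j$, choose a point of $[1/j,\infty)$ at which it attains at least half of its supremum there. This is the classical device of Pólya peaks. It gives a sequence $\varepsilon\to0$ along which

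$$\pi(\varepsilon/\rho)\le2\pi(\varepsilon)\rho^{-\theta-\delta}\qquad(0<\rho\le1). \tag{10}$$

From now on $\varepsilon$ belongs to this sequence. Taking $\rho=\varepsilon$ gives $1\lesssim\pi(\varepsilon)\varepsilon^{-\theta-\delta}$.

*Step 2: Candidate points.* Let $Q=[2,9/4]^n$. For $x\in Q$, let $\mathcal G(x)$ be the event that:

- (G1) $W^x\in A_n(\sqrt\varepsilon,1)$;
- (G2) $|W_i^x(h)|\le H\max(|h|,\varepsilon)^{1/2-\delta}$ for all $i$ and all $|h|\le1$;
- (G3) $|f_i(x_i)-f_j(x_j)|\le\sqrt\varepsilon$ for all $i,j$.

We show that, for a large constant $H$,

$$\mathbb P(\mathcal G(x))\gtrsim p_\varepsilon\equiv\varepsilon^{(n-1)/2}\pi(\varepsilon). \tag{11}$$

Let $\rho_l=2^{-l}$, and choose $l^*$ with $\varepsilon\le\rho_{l^*}<2\varepsilon$. For $l<l^*$, let $\omega_l$ be the largest oscillation of any $W_i^x$ on either of the two intervals $\rho_{l+1}\le|h|\le\rho_l$. Let $\omega_{l^*}$ be the largest oscillation on $[-\rho_{l^*},\rho_{l^*}]$. If $\omega_l\le H'\rho_l^{1/2-\delta}$ for all $l$, then (G2) holds with $H$ a fixed multiple of $H'$.

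For $l<l^*$, condition (G1) implies $W^x\in A_n(\sqrt\varepsilon,\rho_{l+1})$, and this event is independent of $\omega_l$. For $l=l^*$ we use the last inequality of Step 1 instead. By (10) and Gaussian tail bounds, the probability that (G1) holds and (G2) fails is

$$\lesssim\pi(\varepsilon)\sum_l\rho_l^{-\theta-\delta}\exp(-cH'^2\rho_l^{-2\delta}).$$

For large $H'$ this probability is at most $\pi(\varepsilon)/2$.

Finally, $B_i(x_i)=B_i(x_i-1)-W_i^x(-1)$. The first terms are independent Gaussian variables with variances in $[1,5/4]$, and they are independent of $W^x$ on $[-1,1]$. The second terms are bounded under (G2). So (G3) has conditional probability $\gtrsim\varepsilon^{(n-1)/2}$, and (11) follows.

*Step 3: Annulus events.* Let $\varepsilon\le\rho<R\le1$, and select $k$ of the indices. For these indices let $\widetilde W_i$ vanish on $[-\rho,\rho]$ and have the same increments as $W_i^x$ outside that interval. By (G1) and (G2), $\mathcal G(x)$ implies the *annulus event*

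$$\widetilde W\in A_k\big((H+1)\rho^{1/2-\delta},R\big).$$

This event depends only on increments over $\rho\le|h|\le R$.

Independently of it, with probability bounded below, all the selected $|W_i^x|$ are at most $\sqrt\rho$ on $[-\rho,\rho]$. When both events occur, the selected $W_i^x$ belong to $A_k((H+2)\rho^{1/2-\delta},R)$. By (4), the annulus event therefore has probability

$$\lesssim\rho^{-O(\delta)}(\rho/R)^{\theta_k}. \tag{12}$$

*Step 4: Two candidate points.* For $x,y\in Q$ put $r_i=\max(|x_i-y_i|,\varepsilon)$. Relabel so that $r_1\le\dots\le r_n$, and put $r_{n+1}=1$ and $q_k=r_k/r_{k+1}$. We prove that

$$\mathbb P(\mathcal G(x)\cap\mathcal G(y))\lesssim p_\varepsilon^2\;r_1^{-\theta-O(\delta)}\prod_{i=2}^nr_i^{-1/2}\prod_{k=1}^{n-1}q_k^{\theta_{n-k}}. \tag{13}$$

The event $\mathcal G(x)\cap\mathcal G(y)$ implies all of the following:

- If $r_1>\varepsilon$, each of $W^x$ and $W^y$ belongs to $A_n(\sqrt\varepsilon,r_1/8)$.
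- For each $k\le n$ with $q_k<1/64$, the annulus event holds at $x$ for all $n$ indices, with radii $8r_k$ and $r_{k+1}/8$.
- For each $k<n$ with $q_k<1/64$, the annulus event with the same radii holds at $y$ for the indices $k+1,\dots,n$.

These events use disjoint increments. Indeed, the events at one point use disjoint annuli. The increments of $B_i$ used at $x$ lie at distance at most $r_i/8$ or at least $8r_i$ from $x_i$. Those used at $y$ lie within $r_i/8$ of $y_i$, and are used only when $r_i=|x_i-y_i|$.

The events are therefore independent. By (10) and (12), their joint probability is

$$\lesssim\pi(\varepsilon)^2r_1^{-2\theta-O(\delta)}\prod_{k=1}^nq_k^{\theta}\prod_{k=1}^{n-1}q_k^{\theta_{n-k}}=\pi(\varepsilon)^2r_1^{-\theta-O(\delta)}\prod_{k=1}^{n-1}q_k^{\theta_{n-k}}. \tag{14}$$

Whenever an event is omitted from the list, its factor in this bound is bounded below, so (14) remains valid.

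Two families of increments have not been used. The first is $\xi_i=B_i(1)$. The second, defined for $i\ge2$ with $r_i>\varepsilon$, is the increment $\zeta_i$ of $B_i$ over the middle half of the interval between $x_i$ and $y_i$. Condition on the $\sigma$-field of all the remaining randomness, including the bridges over these intervals. This determines the events listed above.

Condition (G3) at both points gives

$$\big|[f_i(y_i)-f_i(x_i)]-[f_1(y_1)-f_1(x_1)]\big|\le2\sqrt\varepsilon .$$

This confines each $\zeta_i$ to a known interval of length $\lesssim\sqrt\varepsilon$, which has probability $\lesssim(\varepsilon/r_i)^{1/2}$. Given also the $\zeta_i$ and $\xi_1$, condition (G3) at $x$ confines each of $\xi_2,\dots,\xi_n$ to an interval of length $\lesssim\sqrt\varepsilon$. The total additional factor is $\lesssim\varepsilon^{n-1}\prod_{i\ge2}r_i^{-1/2}$. Together with (14), this proves (13).

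*Step 5: Energy.* On $Q$ define the measure $\mu_\varepsilon(dx)=p_\varepsilon^{-1}\mathbf 1_{\mathcal G(x)}\,dx$. Consider the kernel

$$\kappa(z)=|\Sigma z|^{-s}+\sum_i|z_i|^{-\delta}.$$

Split the integral of $\kappa(x-y)$ against (13) according to the order of the $r_i$ and their dyadic sizes. Since $s<1$, integrating first in $z_n$ for the first term gives

$$\int_{\{|z_i|\le2r_i\ \text{for all } i\}}\kappa(z)\,dz\lesssim r_n^{-s}r_1^{-\delta}\prod_ir_i .$$

Substitute $r_i=r_nq_iq_{i+1}\cdots q_{n-1}$. We obtain

$$\mathbb E\iint\kappa(x-y)\,\mu_\varepsilon(dx)\mu_\varepsilon(dy)\lesssim\sum r_n^{\,d_n-s-O(\delta)}\prod_{k=1}^{n-1}q_k^{\,e_k-O(\delta)}. \tag{15}$$

Here $r_n,q_1,\dots,q_{n-1}$ run over dyadic values at most $1$, and

$$e_k=\frac{k+1}2-\theta_n+\theta_{n-k}=\frac12+d_n-d_{n-k}.$$

Theorem 1 gives $d_{n-k}\le1$ and $d_n>1/2$, so **every $e_k$ is positive**. For small $\delta$, the sum in (15) converges and its bound is independent of $\varepsilon$.

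Since $\kappa\ge1$, the second moment of $\mu_\varepsilon(Q)$ is bounded. By (11), its first moment is bounded below. The Paley–Zygmund and Markov inequalities now show that, with probability bounded below, $\mu_\varepsilon$ has mass at least a fixed positive constant and energy at most a fixed constant. With positive probability this happens for infinitely many $\varepsilon$.

On that event, a weak subsequential limit $\mu$ is nonzero. Its $\kappa$-energy is finite, by lower semicontinuity. By continuity of the paths, every $x$ in its support has all $f_i(x_i)$ equal and $W^x\in A_n(0,1)$.

Finite energy also makes each coordinate marginal of $\mu$ atomless. Hence $\mu$-almost every $x$ is interior to $Q$ and has no coordinate at a local minimum point of the corresponding cost.

*Step 6: From local to global minima.* Choose a constant $M$ such that, with positive probability, $\mu$ exists and all $|f_i|<M/2$ on $[0,3n]$. Let $\chi$ be piecewise linear with values in $[0,1]$, equal to $1$ on $[2,9/4]$ and to $0$ outside $[3/2,11/4]$. Put $\hat f_i=f_i-M\chi$, and let $\hat F$ and $\hat N$ correspond to these costs.

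Take $x$ in the support of $\mu$ and $y\in C(\Sigma x)$. Then $\hat F(x)=F(x)-M<-M/2$.

- If all $|y_i-x_i|\le1$, then $W^x\in A_n(0,1)$ gives $F(y)\ge F(x)$. So $\hat F(y)\ge\hat F(x)$.
- Otherwise $\chi(y_i)=0$ for some $i$. So $\hat F(y)>-M/2>\hat F(x)$.

Thus $x$ is a global minimum point for $\hat F$. By Lemma 1(i), it is binding for $\mu$-almost every $x$. The image of $\mu$ under $\Sigma$ is therefore carried by $\hat N\cap(0,3n)$.

A set carrying a nonzero measure of finite $s$-energy has dimension at least $s$ [11, Chapter 4]. The laws of $(\hat f_i)$ and $(f_i)$ are equivalent by the Cameron–Martin theorem. Hence

$$\mathbb P\{\dim(N\cap(0,3n))\ge s\}>0 .$$

*Step 7: Zero–one law.* The event $\{\dim(N\cap(0,\ell))\ge s\}$ depends only on the paths on $[0,\ell]$. By scaling, its probability does not depend on $\ell$. These events decrease as $\ell\downarrow0$, so their intersection has the same positive probability. By Blumenthal's zero–one law, that probability is one. Letting $s\uparrow d_n$ completes the proof. ∎

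### 3.4 Extension to the Maximin Problem

The class (2) is preserved by negation. Theorems 2 and 3 therefore also hold for the maximization of $\min_if_i(x_i)$, with inequalities between costs reversed and with the same dimensions.

## 4. EXAMPLES

Let $n=2$, $\beta_1=\beta_2=1$, and $f_i(x)=x+\sigma B_i(x)$. For $\sigma=0$, every budget binds, the optimum is the equal split, and $V(L)=L/2$. For $\sigma>0$ we still have

$$|V(L)-L/2|\le\sigma\max_i\sup_{[0,1]}|B_i| .$$

Nevertheless, by Theorem 3, $V$ is locally constant off a closed set of dimension $5/6$. The marginal cost of the resource is $1/2$ everywhere without noise and zero almost everywhere with it. By Theorem 2(iii), at a fixed budget the two costs are almost surely unequal at every local minimum point.

A deterministic example shows how a minimum can bind without being one-sided. Near an interior allocation $x$ with $f_1(x_1)=f_2(x_2)=0$, let

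$$f_1(x_1+h)=|h|\sin\log|h|,\qquad f_2(x_2+h)=-|h|\sin\log|h| .$$

Each cost can be lowered by arbitrarily small moves in either direction, so none of (C₁)–(C₃) holds. Yet $F(x_1+h,x_2-h)=|h|\,\big|\sin\log|h|\big|\ge0$, so $x$ is a local minimum point. The two activities take turns blocking the transfer as the scale shrinks. For two Brownian costs, non-one-sided minima occur on a set of budgets of dimension $5/6$, against $1/2$ for the one-sided kind.

## 5. CONCLUSIONS

Local monomodality has a decisive effect on the minimax allocation problem. Under independent Brownian perturbations of the costs, however small, the budget binds only on a null set, and the optimal value changes only on a null set. Both sets have dimension $d_n$. This exceeds the dimension $1/2$ of the one-sided mechanism for every $n\ge2$, although the excess tends to zero as $n$ grows.

We have found $d_n$ in closed form only for $n=2$. It remains open whether $d_n$ decreases with $n$, and where $d_n-1/2$ lies between the bounds of Theorem 1.

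## REFERENCES

[1] BAÑUELOS, R., and SMITS, R. G. Brownian motion in cones. Probability Theory and Related Fields, 108 (1997), pp. 299–319.

[2] BERTOIN, J. Lévy Processes. Cambridge University Press, Cambridge, 1996.

[3] BROWN, J. R. The knapsack sharing problem. Operations Research, 27 (1979), pp. 341–355.

[4] CATOR, E. A. Local maxima of two dependent Brownian motions never coincide. arXiv:1207.2653 (2012).

[5] EVANS, S. N. On the Hausdorff dimension of Brownian cone points. Mathematical Proceedings of the Cambridge Philosophical Society, 98 (1985), pp. 343–353.

[6] HADDAD, E. K. Minimax resource allocation with continuous variables: The definitive solution. TR 90-1, Virginia Polytechnic Institute and State University (December 1989).

[7] HADDAD, E. K. Nonconvex global optimization of the separable resource allocation problem with continuous variables. In State of the Art in Global Optimization, Springer, 1996.

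[8] HUMBERT, E., and RASCHEL, K. On the first hitting time of a high-dimensional orthant. arXiv:2411.17023 (2024).

[9] IBARAKI, T., and KATOH, N. Resource Allocation Problems: Algorithmic Approaches. The MIT Press, Cambridge, 1988.

[10] LAWLER, G. F. Hausdorff dimension of cut points for Brownian motion. Electronic Journal of Probability, 1 (1996), paper 2, pp. 1–20.

[11] MÖRTERS, P., and PERES, Y. Brownian Motion. Cambridge University Press, Cambridge, 2010.
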